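# Differential Privacy in Quantum State Learning: Nearly Tight Bounds for Arbitrary Quantum Outputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A quantum state of dimension $D$ can be learned, in the sense of predicting random measurements to constant accuracy, from $O(\log D)$ examples, each consisting of a measurement and its outcome. Hypotheses with short classical descriptions can always be learned privately. We show that this principle fails when the description consists of qubits. The learner may output any quantum state, of any size, but must be $(\varepsilon,\delta)$-differentially private with respect to whole examples. For constant $\varepsilon\le 1$, constant error below $1/2$ and $0<\delta\le 1/2$, the number of examples required is $\min\{D^{1/4},\delta^{-1/2}\}$, up to factors polylogarithmic in $D$ and $1/\delta$. The lower bound also holds for $\delta=0$, and it is exponential in the number of qubits whenever $\delta$ is exponentially small. The same bounds govern private substitutes for an amplitude-encoded mean. The main tool is a dimension-free level-$k$ inequality for private quantum states, with an error linear in $\delta$.**

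## I. Introduction

Quantum machine learning draws much of its appeal from the fact that $\log_2 D$ qubits can hold a $D$-dimensional model. Algorithms for classification and clustering store the mean of a data set in the amplitudes of such a register [1]. These models also generalise well. Aaronson [2] proved that $O(\log D)$ examples suffice to predict how an unknown state responds to random measurements, and a similar bound holds for online learning [3].

For classical models, succinctness leads to differential privacy [4]. The exponential mechanism [5] privately learns any class of $q$-bit hypotheses from $O(q/\varepsilon)$ examples [6]. Moreover, every Boolean class has an approximately private learner whose sample size is polynomial in its online mistake bound [7], [8]. Arunachalam, Quek and Smolin [9] showed that online learnability of quantum states implies a form of stability, but did not obtain privacy from it.

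Zhou and Ying [10] defined differential privacy for computations whose *output is a quantum state*, and asked how quantum algorithms can be run safely on private data. Their definition leaves a designer great freedom. The output can be an arbitrary encoding of the model, with arbitrary noise, and the user can choose a measurement after seeing the question. Can this freedom preserve the logarithmic sample complexity?

**Contributions of the paper:** We determine the sample complexity of private state learning up to logarithmic factors. Each example, including the description of its measurement, is treated as private. For constant accuracy, $D^{-1/2}\le\varepsilon\le1$ and $0<\delta\le\varepsilon^2/2$, the answer is

$$\frac1\varepsilon\min\Big\{D^{1/4},\ \sqrt{\varepsilon/\delta}\Big\},$$

provided that the minimum exceeds a constant. In particular, for $\varepsilon=1$ and $\delta\le2^{-q/2}$, learning a $q$-qubit state takes $\Omega(2^{q/4}/\sqrt q)$ examples, whatever the learner outputs. In this range, when $\delta>0$, a classical output is already optimal up to logarithms.

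We prove the same bounds for every private encoding that answers the measurement queries of an amplitude-encoded mean. The lower bound extends to perfectly blind delegated computation with a private server, an application suggested in [10].

Lower bounds that limit the *amount* of information in the output cannot give these results, since $O(\log D)$ qubits solve both tasks. We show instead that privacy limits how a quantum state can correlate with low-degree functions of the data.

**Organisation of the paper:** Section II gives the definitions, and Section III states the main results. Section IV proves the level-$k$ inequality, which Section V applies to a problem about random subspaces. Section VI completes the proofs. Earlier work and open questions are discussed in Section VII.

## II. Basic Definitions

### A. States and Measurements

Hilbert spaces are separable, and all maps are assumed measurable. A *state* is a positive operator of trace one. An *effect* is an operator $M$ with $0\le M\le I$. Classical outputs are diagonal states, and real numbers are released to a sufficiently fine precision. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and put $\langle X,Y\rangle=\mathrm{tr}(X^\dagger Y)$.

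For $X\ge0$, define

$$f(X)=X(I+X)^{-1}=I-(I+X)^{-1}.$$

This function is operator monotone, and satisfies $f(X)\le I$ and $f(X)\le X$.

### B. Quantum Differential Privacy

A database is a tuple of classical records. Two databases are *adjacent* if they differ in one record. We use the privacy condition of [10] with this adjacency.

**Definition 1** (Privacy)**.** *A mechanism $x\mapsto\rho_x$ is $(\varepsilon,\delta)$-private if, for all adjacent $x,x'$ and all effects $M$ on its output space,*

$$\mathrm{tr}(M\rho_x)\le e^\varepsilon\,\mathrm{tr}(M\rho_{x'})+\delta.$$

Equivalently, $\mathrm{tr}(\rho_x-e^\varepsilon\rho_{x'})_+\le\delta$. We place no limit on the output dimension or the running time.

### C. Learners and Encodings

A *decoder* assigns to every effect $M$ on $\mathbb C^D$ a measurement of the mechanism's output, with an outcome in $[0,1]$. We call this outcome the *prediction* for $M$.

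**Definition 2** (Learner)**.** *Let $\omega$ be a state on $\mathbb C^D$ and $\mathcal D$ a distribution on effects. An example is a pair $(M,o)$, where $M\sim\mathcal D$ and the bit $o$ equals $1$ with probability $\mathrm{tr}(M\omega)$. An $\alpha$-accurate learner is a mechanism on $n$ examples, together with a decoder, with the following property. For all $\omega$ and $\mathcal D$, given $n$ independent examples, the prediction for a fresh $M\sim\mathcal D$ has expected distance at most $\alpha$ from $\mathrm{tr}(M\omega)$.*

**Definition 3** (Encoding)**.** *Let the records be unit vectors $x_1,\dots,x_n\in\mathbb C^D$, with mean $\mu$. An $\alpha$-accurate encoding is a mechanism with a decoder such that, for every database and every effect $M$, the prediction has expected distance at most $\alpha$ from $\langle\mu|M|\mu\rangle$.*

The constant prediction $1/2$ achieves $\alpha=1/2$ in both tasks.

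## III. Private Learning and Private Encoding

Fix $\alpha\in(0,1/2)$. In this section, $c$ and $C$ are positive constants depending only on $\alpha$. For $D\ge2$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$, put

$$\nu=\min\{D^{1/4},\sqrt{\varepsilon/\delta}\},$$

with $\nu=D^{1/4}$ when $\delta=0$. The results below are proved in Section VI.

### A. Learning a Quantum State

**Theorem 1.**

1) *If $\nu\ge C$ and $\varepsilon\ge\nu^{-2}$, then every $(\varepsilon,\delta)$-private $\alpha$-accurate learner has*
$$n\ge\frac{c\,\nu}{\varepsilon\sqrt{\ln\nu}}.\tag{1}$$

2) *If $\delta>0$, such a learner exists whenever*
$$n\ge\frac{C\ln D}{\varepsilon}\min\Big\{D^{1/4}\ln\frac2\delta,\ \sqrt{\varepsilon/\delta}\Big\}.\tag{2}$$
*The first term of the minimum is attained with a classical output.*

The condition $\varepsilon\ge\nu^{-2}$ says that $\varepsilon\ge D^{-1/2}$ and $\delta\le\varepsilon^2$.

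### B. Amplitude Encoding

**Theorem 2.** *If $\nu\ge C$, every $(\varepsilon,\delta)$-private $\alpha$-accurate encoding satisfies (1). If $\delta>0$, such an encoding exists whenever (2) holds with the factor $\ln D$ removed.*

Suppose now that a server holds the database and a client holds $M$. They run a quantum protocol with a fixed number of rounds, finite-dimensional registers and no trusted third party. The protocol is *perfectly blind* if the final state of every server strategy is independent of $M$. It is *private* if the final state of every client strategy is $(\varepsilon,\delta)$-private as a function of the database.

**Corollary 1.** *Let $\nu\ge C$. Suppose that a perfectly blind private protocol lets the client estimate $\langle\mu|M|\mu\rangle$ with expected error at most $\alpha$ on all inputs. Then (1) holds.*

If the client may reveal $M$, the Laplace mechanism needs only $O(1/\varepsilon)$ records, because the answer has sensitivity at most $4/n$.

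### C. Comparison between the Regimes

For $\varepsilon=1$, Theorem 1 gives the following picture. The two middle rows omit logarithmic factors in $D$ and $1/\delta$.

| Privacy | Examples | Output attaining the bound |
|---|---|---|
| none | $O(\log D)$ | classical or quantum |
| $D^{-1/2}\le\delta\le1/2$ | $\delta^{-1/2}$ | $O(\log D)$ qubits, no added noise |
| $0<\delta\le D^{-1/2}$ | $D^{1/4}$ | classical, with Gaussian noise |
| $\delta=0$ | $\Omega(D^{1/4}/\sqrt{\log D})$ | not determined here |

Thus a learner with $n$ examples can reach $\delta\approx n^{-2}$. Up to logarithms, it cannot do better until $n$ reaches $D^{1/4}$.

### D. An Illustrative Example

Suppose that $\|\sqrt\rho-\sqrt\sigma\|_2\le h$. The triangle inequality gives $\sqrt{\mathrm{tr}(M\rho)}\le\sqrt{\mathrm{tr}(M\sigma)}+h$ for every effect $M$. Squaring, we obtain for $\varepsilon\le1$

$$\mathrm{tr}(M\rho)\le(1+\varepsilon)\,\mathrm{tr}(M\sigma)+2h^2/\varepsilon.\tag{3}$$

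Consider the amplitude encoding

$$|\psi_\mu\rangle=\frac{\mu}{\sqrt2}\oplus\sqrt{1-|\mu|^2/2}\ \in\ \mathbb C^{D+1}.\tag{4}$$

Changing one record moves this vector by $O(1/n)$. By (3), it is $(\varepsilon,O(1/(\varepsilon n^2)))$-private as it stands. Adding a constant amount of depolarizing noise gives $\delta=0$ with $O(D/\varepsilon)$ records [10, Theorem 3]. Theorem 2 shows that no choice of encoding and noise avoids a power of $D$ when $\delta=0$.

The example also shows the difficulty in handling $\delta$. Two pure states $\rho,\sigma$ at trace distance $t$ satisfy (3) with additive term $4t^2/\varepsilon$. Yet the only state dominated by a multiple of $\sigma$ is $\sigma$ itself. Hence $\rho$ need not be within trace distance $\delta$ of a dominated state, and Lemma 1 of [10] does not hold as stated. The next section provides a substitute that retains a linear dependence on $\delta$.

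## IV. A Level-$k$ Theorem

We consider distributions on databases that are generated by changing one record at a time.

**Definition 4** (Sampler)**.** *Let $\pi$ be a distribution on databases. A sampler of length $N$ consists of $y^{(0)}\sim\pi$, fixed positions $i_1,\dots,i_N$, and seeds $\xi_1,\dots,\xi_N$ that are independent of each other and of $y^{(0)}$. The database $y^{(t)}$ is obtained from $y^{(t-1)}$ by replacing record $i_t$. The new record is a function of $\xi_t$ and the other records, and has its conditional law under $\pi$ given those records.*

*A function $V$ of the database has degree at most $k$ if, for each fixed $y^{(0)}$, the value $V(y^{(N)})$ is a sum of terms that each depend on at most $k$ seeds.*

Every $y^{(t)}$ has law $\pi$.

**Theorem 3** (Level-$k$ Inequality)**.** *Let $y\mapsto\rho_y$ be $(\varepsilon,\delta)$-private, where $\varepsilon\ge0$ is arbitrary, and fix a sampler of length $N$ for $\pi$. Let $V_j$ be finitely many functions of the database whose values are operators on the output space, with $\mathbb E\|V_j\|^2<\infty$. Suppose that $V_j$ has degree at most $k_j$, where $1\le k_j\le N$. Put $\kappa=8e^{2\varepsilon+1}$ and*

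$$\Gamma=\sum_j\Big(\frac{\kappa N}{k_j}\Big)^{k_j}\,\mathbb E\Big[V_j(y^{(N)})V_j(y^{(N)})^\dagger\,\Big|\,y^{(0)}\Big].$$

*Then*

$$\mathbb E_{y\sim\pi}\,\mathrm{tr}\Big[\rho_y\,f\Big(\sum_jV_j(y)V_j(y)^\dagger\Big)\Big]\le\mathbb E\,\mathrm{tr}\big[\rho_{y^{(0)}}f(\Gamma)\big]+2N\delta.$$

To see what this says, split a uniform string $x\in\{\pm1\}^D$ into $m\ge2$ records and resample each record once. The projector $V=xx^T/D$ has degree at most two, and $\mathbb EV^2=I/D$. A private state on $\mathbb C^D$ therefore has

$$\mathbb E\,\mathrm{tr}(\rho_xV)\le\frac{\kappa^2m^2}{2D}+4m\delta.$$

In contrast, the state $\rho_x=V$ gives the value $1$ while using only $\log_2D$ qubits.

The proof rests on a one-step estimate. In it, the part of a test that depends on the changed record is multiplied by a constant, and the remaining part is left unchanged.

**Lemma 1.** *Let $\rho$ be a random state with mean $\bar\rho$, and suppose that $\mathrm{tr}(\rho-e^\varepsilon\bar\rho)_+\le\delta$ almost surely. Let $A\ge0$ be fixed. Let $B\ge0$ be a random operator with $\mathbb E\|B\|<\infty$, arbitrarily correlated with $\rho$. Then*

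$$\mathbb E\,\mathrm{tr}[\rho f(A+B)]\le\mathrm{tr}\big[\bar\rho\,f(A+2e^\varepsilon\,\mathbb EB)\big]+2\delta.$$

*Proof.* Define the fixed operators

$$Q=(I+A+2e^\varepsilon\mathbb EB)^{-1},\qquad T=2e^\varepsilon Q(\mathbb EB)Q.$$

Then $Q(I+A)Q=Q-T$ and $0\le T\le Q\le I$.

Fix a value of $(\rho,B)$, and put $\Delta=(\rho-e^\varepsilon\bar\rho)_+$. Douglas's lemma [11] states that $YY^\dagger\le XX^\dagger$ implies $Y=XK$ for a contraction $K$. Apply it with $Y=\sqrt\rho$ and the row operator $X=[\sqrt{e^\varepsilon\bar\rho},\sqrt\Delta]$. This gives

$$Y=G+Z,\qquad GG^\dagger\le e^\varepsilon\bar\rho,\qquad\|Z\|_2^2\le\delta.$$

Let $H=I+A+B$. Expanding $\|H^{-1/2}Y-H^{1/2}QG\|_2^2\ge0$, we find

$$\begin{aligned}
\mathrm{tr}(\rho H^{-1})&\ge2\,\mathrm{Re}\langle Y,QG\rangle-\langle G,(Q-T+QBQ)G\rangle\\
&=\langle Y,QY\rangle-\langle Z,QZ\rangle+\langle G,TG\rangle-\langle G,QBQG\rangle.
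\end{aligned}$$

We have $\langle G,TG\rangle\ge\frac12\langle Y,TY\rangle-\langle Z,TZ\rangle$. Each of the two terms involving $Z$ is at most $\delta$. Hence

$$\mathrm{tr}(\rho H^{-1})\ge\mathrm{tr}(\rho Q)-2\delta+\tfrac12\mathrm{tr}(\rho T)-e^\varepsilon\,\mathrm{tr}(\bar\rho\,QBQ).$$

The last two terms cancel in expectation, by the choice of $T$. Thus $\mathbb E\,\mathrm{tr}(\rho H^{-1})\ge\mathrm{tr}(\bar\rho Q)-2\delta$. Subtracting both sides from $1$ proves the lemma. □

*Proof of Theorem 3.* Regard each $V_j(y^{(N)})$ as a function of $y^{(0)}$ and the seeds. Let $\mathbb E_s$ denote averaging over $\xi_s$. For $S\subseteq\{t+1,\dots,N\}$, define the Hoeffding component

$$V_j^{t,S}=\prod_{s\in S}(1-\mathbb E_s)\prod_{s>t,\ s\notin S}\mathbb E_s\ V_j.$$

It depends only on $y^{(t)}$ and the seeds in $S$. Set

$$L=2e^\varepsilon,\qquad\beta_j=\frac{k_j}{LN},\qquad a_j=1+L\beta_j,\qquad b_j=L(1+1/\beta_j),$$

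and define a positive operator-valued function of $y^{(t)}$ by

$$\Lambda_t=\sum_j\ \sum_{S\subseteq\{t+1,\dots,N\}}a_j^{N-t-|S|}\,b_j^{|S|}\ \mathbb E_{\xi_S}\big[V_j^{t,S}(V_j^{t,S})^\dagger\big].$$

In particular, $\Lambda_N=\sum_jV_jV_j^\dagger$.

Fix $t\ge1$, and condition on all records of $y^{(t-1)}$ other than record $i_t$. These determine $\Lambda_{t-1}$, because record $i_t$ is about to be discarded. For $S\subseteq\{t+1,\dots,N\}$, write

$$V_j^{t,S}=P+R,\qquad P=V_j^{t-1,S},\qquad R=V_j^{t-1,S\cup\{t\}}.$$

The term $P$ does not depend on $\xi_t$, and

$$(P+R)(P+R)^\dagger\le PP^\dagger+\big[\beta_jPP^\dagger+(1+1/\beta_j)RR^\dagger\big].$$

Substitute this into $\Lambda_t$. Collect the first terms into $A$ and the bracketed terms into $B$. Then $A$ is fixed under our conditioning, and the definitions of $a_j$ and $b_j$ give

$$\Lambda_t\le A+B,\qquad A+L\,\mathbb E_tB=\Lambda_{t-1}.$$

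The states $\rho_{y^{(t)}}$ and $\rho_{y^{(t-1)}}$ have the same conditional mean $\bar\rho$. Averaging Definition 1 over the adjacent database gives $\mathrm{tr}(\rho_{y^{(t)}}-e^\varepsilon\bar\rho)_+\le\delta$. Lemma 1 and operator monotonicity now yield, after removing the conditioning,

$$\mathbb E\,\mathrm{tr}[\rho_{y^{(t)}}f(\Lambda_t)]\le\mathbb E\,\mathrm{tr}[\rho_{y^{(t-1)}}f(\Lambda_{t-1})]+2\delta.$$

We chain these $N$ inequalities. It remains to show that $\Lambda_0\le\Gamma$. The component $V_j^{0,S}$ vanishes when $|S|>k_j$. Orthogonality of the components gives

$$\sum_S\mathbb E_{\xi_S}\big[V_j^{0,S}(V_j^{0,S})^\dagger\big]=\mathbb E[V_jV_j^\dagger\mid y^{(0)}].$$

Finally, $a_j^N\le e^{k_j}$ and $1\le b_j\le2L^2N/k_j$. So every weight that occurs is at most $(\kappa N/k_j)^{k_j}$. □

## V. Private States and Random Subspaces

Fix $r\in(0,1)$, an even $D\ge4$, and $m\ge2$. Let $\pi$ be the law of the records

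$$y_i=\sqrt r\,\theta+\sqrt{1-r}\,g_i\qquad(1\le i\le m),\tag{5}$$

where $\theta,g_1,\dots,g_m$ are independent standard Gaussian vectors in $\mathbb R^D$. We show that a private state cannot tell a random subspace containing $y_i$ from its orthogonal complement.

**Proposition 1.** *Let $y\mapsto\rho_y$ be $(3,\delta)$-private on $m$ records in $\mathbb R^D$. For each subspace $E$ of dimension $D/2$, let $O_E$ be a Hermitian operator on the output space, with $\|O_E\|\le1$ and $O_{E^\perp}=-O_E$. Fix $i$, draw $y\sim\pi$, and choose $E$ uniformly among such subspaces containing $y_i$. Then*

$$\big(\mathbb E\,\mathrm{tr}(\rho_yO_E)\big)^2\le C_r\Big(\frac{m^4\ln^2D}{D}+\delta\,m^2\ln D\Big),$$

*where $C_r$ depends only on $r$.*

Two lemmas prepare for the proof.

### A. A Short Sampler

**Lemma 2.** *Suppose that $m\le D$ and $N\ge4m^2\ln D/(1-r)$. There is a sampler of length $N$ for $\pi$ in which $y^{(N)}$ is linear in $y^{(0)}$ and the seeds, with the following property. For each $i$, with probability at least $1-1/D$ over $y^{(0)}$, the conditional density of $y_i^{(N)}$ is everywhere at most $5$ times the density of $\mathcal N(0,(1+1/D)I)$.*

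*Proof.* Each of the $D$ coordinates, read across the records, is an independent vector $w\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, where $\Sigma=(1-r)I+r\mathbf 1\mathbf 1^T$. Put $\Theta=\Sigma^{-1}$, so that $I/m\le\Theta\le I/(1-r)$.

Resampling record $i$ maps $w$ to $\Pi_iw+\Theta_{ii}^{-1/2}\xi e_i$, where $\xi$ is a standard Gaussian and

$$\Pi_iw=w-e_i(\Theta w)_i/\Theta_{ii}.$$

For $q(w)=w^T\Theta w$, we have $q(\Pi_iw)=q(w)-(\Theta w)_i^2/\Theta_{ii}$. Averaged over $i$, the decrease is at least

$$\frac{1-r}{m}|\Theta w|^2\ge\frac{1-r}{m^2}\,q(w).$$

Since $\mathbb Eq(w)=m$, some fixed sequence of positions satisfies

$$\mathbb E\,q(\Pi_{i_N}\cdots\Pi_{i_1}w)\le m\,e^{-(1-r)N/m^2}\le D^{-3}.$$

Every vector obeys $w_i^2\le\Sigma_{ii}\,q(w)=q(w)$. Also, $y_i^{(N)}$ is unconditionally standard Gaussian. Therefore, given $y^{(0)}$, it has law $\mathcal N(z,(1-\eta)I)$, where $\eta\le D^{-3}$ and $\mathbb E|z|^2=\eta D$.

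By Markov's inequality, $|z|^2\le1/D$ with probability at least $1-1/D$. On this event, the maximum ratio of the two densities is

$$\Big(\frac{1+1/D}{1-\eta}\Big)^{D/2}\exp\frac{|z|^2}{2(\eta+1/D)}\le e^{3/2}<5.\qquad\square$$

### B. Harmonic Components of a Decoder

For a unit vector $u$, define $W(u)=\mathbb E[O_E\mid E\ni u]$. This operator is Hermitian, and $\|W(u)\|\le1$. The function $W$ is even, and it has mean zero because $O_{E^\perp}=-O_E$. Its expansion in spherical harmonics thus contains only the degrees $2,4,6,\dots$. Write $Y_j$ for the component of degree $2j$.

**Lemma 3.** *For uniform $u$ and every $j\ge1$,*

$$\mathbb E\,Y_j(u)^2\le(4j/D)^jI,\qquad\mathbb E\Big(W(u)-\sum_{l\le j}Y_l(u)\Big)^2\le(4j/D)^jI.$$

*Proof.* Let $\mathcal R$ map a function $\phi$ of $E$ to the function $u\mapsto\mathbb E[\phi(E)\mid E\ni u]$. Then $\mathcal R\mathcal R^*h(u)=\mathbb E\,h(u')$, where $E\ni u$ is random and $u'$ is a uniform unit vector of $E$. This operator commutes with rotations, so it acts on harmonics of degree $k$ as a scalar $\lambda_k\ge0$.

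Evaluate it at $u=e_1$ on the harmonic polynomial $(x_1+\mathrm ix_2)^k$. For $k\ge2j$, this gives

$$\lambda_k=\mathbb E(u_1'+\mathrm iu_2')^k\le\mathbb E(u_1'^2+u_2'^2)^j\le2^{j-1}\big(\mathbb Eu_1'^{2j}+\mathbb Eu_2'^{2j}\big).$$

Here $u'_1$ is a coordinate of a uniform unit vector in dimension $D/2$. The number $|u'_2|$ is at most the absolute value of such a coordinate in dimension $D-1$. In dimension $d$, the $2j$-th moment of a coordinate is at most $(2j-1)!!/d^j\le(j/d)^j$. Hence $\lambda_k\le(4j/D)^j$ for all $k\ge2j$.

It follows that $\mathcal R$, followed by projection onto any set of degrees that are at least $2j$, has squared norm at most $(4j/D)^j$. The same bound holds for functions with values in a Hilbert space. Apply it to $E\mapsto O_E|\varphi\rangle$ for each unit vector $|\varphi\rangle$. □

### C. Proof of Proposition 1

Let $N=2J$ be the least even integer that is at least $4m^2\ln D/(1-r)$, and let $\kappa=8e^7$. We may assume that $36\kappa^2N^2\le D$, since otherwise the claim is trivial for large $C_r$. We use the sampler of Lemma 2.

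Put $u=y_i/|y_i|$, and define

$$V_j=(2|y_i|^2/D)^j\,Y_j(u)\quad(1\le j\le J),\qquad V_*=W(u)-\sum_{j\le J}Y_j(u).$$

Each $V_j$ is a polynomial of degree $2j$ in $y_i$. The sampler is linear, so $V_j$ has degree at most $2j$ in the sense of Definition 4. The function $V_*$ trivially has degree at most $N$.

The event $|y_i|^2\ge D/2$ fails with probability at most $8/D$. On this event, the operator Cauchy–Schwarz inequality gives

$$W(u)^2\le2V_*^2+\sum_{j\le J}2^{j+1}V_j^2.\tag{6}$$

We apply Theorem 3 to the right side of (6). Under $\mathcal N(0,(1+1/D)I)$, length and direction are independent, and

$$\mathbb E(2|y_i|^2/D)^{2j}\le\big[2(1+1/D)(1+2N/D)\big]^{2j}\le9^j.$$

By Lemmas 2 and 3, with probability at least $1-1/D$ over $y^{(0)}$,

$$\begin{aligned}
\|\Gamma\|&\le10\,\kappa^{2J}\Big(\frac{4J}D\Big)^J+5\sum_{j\le J}2^{j+1}\Big(\frac{\kappa N}{2j}\Big)^{2j}\Big(\frac{36j}{D}\Big)^j\\
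&=10\Big(\frac{2\kappa^2N}{D}\Big)^J+10\sum_{j\le J}\Big(\frac{18\kappa^2N^2}{jD}\Big)^j\le\frac{380\,\kappa^2N^2}{D}.
\end{aligned}$$

Consequently,

$$\mathbb E\,\mathrm{tr}[\rho_yf(W^2)]\le\frac{9+380\kappa^2N^2}{D}+2N\delta.$$

Since $\|W\|\le1$, we have $W^2\le2f(W^2)$. Hence

$$\big(\mathbb E\,\mathrm{tr}(\rho_yO_E)\big)^2=\big(\mathbb E\,\mathrm{tr}(\rho_yW)\big)^2\le\mathbb E\,\mathrm{tr}(\rho_yW^2)\le2\,\mathbb E\,\mathrm{tr}[\rho_yf(W^2)].$$

Substituting the value of $N$ completes the proof. □

## VI. Technical Proofs

### A. Resampling

The following variant of a classical reduction [12] supplies the dependence on $\varepsilon$.

**Lemma 4.** *Let a mechanism on $n$ inputs be $(\varepsilon,\delta)$-private with $0<\varepsilon\le1$, and let $m\ge\max\{2,\varepsilon n\}$. Given $m$ records, generate each of the $n$ inputs independently, by choosing a uniform record and applying a fixed randomised map to it. The resulting mechanism on $m$ records is $(3,41\delta/\varepsilon)$-private.*

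*Proof.* Fix two adjacent lists of records and an effect. Let $K\sim\mathrm{Bin}(n,1/m)$ count the draws of the changed record. Let $p_k$ and $p'_k$ be the two acceptance probabilities given $K=k$. Then $p_0=p'_0$.

Redrawing those $k$ inputs from the other records produces the law conditioned on $K=0$. Applying privacy $k$ times therefore gives

$$p_k\le e^{\varepsilon k}(p_0+k\delta),\qquad p'_k\ge e^{-\varepsilon k}p_0-k\delta.$$

Since $\mathbb EK\le1/\varepsilon$, the binomial generating function gives $\mathbb Ee^{\varepsilon K}\le e^2$ and $\mathbb E[Ke^{\varepsilon K}]\le e^3/\varepsilon$. Jensen's inequality gives $\mathbb Ee^{-\varepsilon K}\ge1/e$. Thus

$$\mathbb Ep_K\le e^2p_0+e^3\delta/\varepsilon\le e^3\,\mathbb Ep'_K+2e^3\delta/\varepsilon.\qquad\square$$

### B. The Lower Bounds in Theorems 1 and 2

Choose $r\in(0,1)$ with $2r^2-1>2\alpha$. Then $r>2\alpha$ as well. By restricting all states, vectors and effects to a subspace, we may replace $D$ by the largest even integer not exceeding $\nu^4$.

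Suppose that (1) fails, and put $m=\max\{2,\lceil\varepsilon n\rceil\}$. Once $\nu$ is large in terms of $c$, we have $m^2\ln D\le16c^2\nu^2$. We also have $\delta/\varepsilon\le\nu^{-2}$.

Let $H_M$ be the observable giving the decoder's mean prediction for $M$, so that $0\le H_M\le I$. Let $P_E$ be the projector onto $E$, and put

$$O_E=H_{P_E}-H_{I-P_E}.$$

For any mechanism $y\mapsto\rho_y$ produced by Lemma 4, and any $i$, Proposition 1 gives

$$\big|\mathbb E\,\mathrm{tr}(\rho_yO_E)\big|=O_r(c).\tag{7}$$

We show that accuracy contradicts (7) when $c$ is small and $\nu$ is large.

Draw $y$ as in (5), and write $v=\theta/|\theta|$ and $u_i=y_i/|y_i|$. After division by $D$, the inner products among $\theta,y_1,\dots,y_m$ have variance $O(1/D)$. It follows that

$$\mathbb E(\langle v,u_i\rangle^2-r)^2=O(1/D),\qquad\mathbb E\langle u_i,u_l\rangle\ge r-o(1).\tag{8}$$

*Encodings.* Feed the mechanism $n$ independent draws from $u_1,\dots,u_m$. If $E\ni u_1$, then

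$$\langle\mu|P_E|\mu\rangle-\langle\mu|(I-P_E)|\mu\rangle\ge2\langle\mu,u_1\rangle^2-1.$$

By (8), Jensen's inequality and accuracy,

$$\mathbb E\,\mathrm{tr}(\rho_yO_E)\ge2r^2-1-2\alpha-o(1).$$

This contradicts (7).

*Learners.* Given $(\theta,y)$, take the target $\omega=|v\rangle\langle v|$. To draw from $\mathcal D$, choose a uniform index $i$, then a uniform $E\ni y_i$ of dimension $D/2$, and output $P_E$ or $I-P_E$ with equal probability. This is a valid instance of Definition 2 for every $(\theta,y)$.

Given $v$ and $u_i$,

$$\langle v|P_E|v\rangle=\langle v,u_i\rangle^2+(1-\langle v,u_i\rangle^2)\,\zeta,$$

where $\zeta$ has the beta distribution with parameters $(D-2)/4$ and $D/4$. With $p=(1+r)/2$, equation (8) yields

$$\mathbb E(\langle v|P_E|v\rangle-p)^2=O(1/D).\tag{9}$$

By accuracy, the observable $O_E$ for a fresh pair $(i,E)$ therefore has expectation at least $r-2\alpha-o(1)$ on the learner's output.

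The true outcomes depend on $\theta$, so we replace them by simulated ones. The simulated outcome is $1$ with probability $p$ for $P_E$, and with probability $1-p$ for $I-P_E$. Each simulated example is generated from a single record. Hence Lemma 4 and (7) apply to the simulated experiment.

The relative entropy of $\mathrm{Bern}(s)$ with respect to $\mathrm{Bern}(p)$ is at most $(s-p)^2/(p(1-p))$. By (9), the chain rule and Pinsker's inequality, the true and simulated joint laws of $(\theta,y,\text{sample})$ have total variation distance $O_r(\sqrt{n/D})$. This is $o(1)$, because $\varepsilon\ge\nu^{-2}$ implies $n\le\nu^3$.

Thus the simulated experiment also gives expectation at least $r-2\alpha-o(1)$. This contradicts the average of (7) over $i$. □

### C. The Upper Bounds in Theorems 1 and 2

**Lemma 5.** *Let $x\mapsto\sigma_x$ be states on $\mathbb C^D$ with $\|\sqrt{\sigma_x}-\sqrt{\sigma_{x'}}\|_2\le h$ for adjacent databases, and let $\tau\in(0,1)$. There is an $(\varepsilon,\delta)$-private mechanism from which each $\mathrm{tr}(M\sigma_x)$ can be estimated with expected error at most $\tau$, provided that*

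$$h\le c_\tau\sqrt{\varepsilon\delta}\qquad\text{or}\qquad h\le\frac{c_\tau\,\varepsilon}{D^{1/4}\ln(2/\delta)}.$$

*In the second case the output is classical.*

*Proof.* Put $\ell=\lceil6/\tau^2\rceil$.

In the first case, release $\sigma_x^{\otimes\ell}$. The decoder measures $M$ on every copy and averages the outcomes. The square roots of adjacent outputs differ by at most $\ell h$, so (3) gives privacy.

In the second case, draw independent standard complex Gaussian vectors $g,g',g''$. Put $w=\sqrt{\sigma_x}\,g$, and release

$$z'=w+D^{-1/4}g',\qquad z''=w+D^{-1/4}g''.$$

Then $\mathbb E\langle z'|M|z''\rangle=\mathrm{tr}(M\sigma_x)$, and

$$\mathbb E|\langle z'|M|z''\rangle|^2=\mathbb E\langle w|M|w\rangle^2+2D^{-1/2}\,\mathbb E|Mw|^2+\frac{\mathrm{tr}M^2}{D}\le5.$$

Repeat this $\ell$ times. The decoder averages the real parts and clips the result to $[0,1]$.

For privacy, use the same vectors $g$ on two adjacent databases. By Gaussian concentration, the concatenated noiseless outputs differ in Euclidean norm by at most $s=O_\tau(h\sqrt{\ln(2/\delta)})$, except with probability $\delta/2$. Gaussian noise whose standard deviation is a large enough constant times $s\sqrt{\ln(2/\delta)}/\varepsilon$ hides such a shift with parameters $(\varepsilon,\delta/2)$ [13, Theorem A.1]. The assumed bound on $h$ ensures that our noise is this large. □

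For Theorem 2, apply Lemma 5 to the pure states (4), with $\tau=\alpha/2$. Here $h=O(1/n)$, and $\langle\mu|M|\mu\rangle=2\langle\psi_\mu|(M\oplus0)|\psi_\mu\rangle$.

For Theorem 1, put $\gamma=\alpha^2/(8\ln D)$. Let $\sigma_x$ be the state minimising

$$\Phi_x(\sigma)=\frac1n\sum_{i=1}^n\big(\mathrm{tr}(M_i\sigma)-o_i\big)^2+\gamma\,\mathrm{tr}(\sigma\ln\sigma).$$

The minimiser has full rank. Writing $\mathrm{KL}$ for quantum relative entropy, convexity and first-order optimality give

$$\Phi_x(\sigma)-\Phi_x(\sigma_x)\ge\gamma\,\mathrm{KL}(\sigma\|\sigma_x).$$

For adjacent $x,x'$, let $K=\mathrm{KL}(\sigma_x\|\sigma_{x'})+\mathrm{KL}(\sigma_{x'}\|\sigma_x)$. Each squared loss is $1$-Lipschitz on states in the trace norm. Adding the two optimality inequalities and using Pinsker's inequality, we obtain

$$\gamma K\le\frac2n\|\sigma_x-\sigma_{x'}\|_1\le\frac2n\sqrt K.$$

Moreover,

$$\|\sqrt{\sigma_x}-\sqrt{\sigma_{x'}}\|_2^2\le-2\ln\mathrm{tr}(\sqrt{\sigma_x}\sqrt{\sigma_{x'}})\le\mathrm{KL}(\sigma_x\|\sigma_{x'})\le K,$$

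where the middle step is the monotonicity of the Petz–Rényi divergence in its order. Thus both $\|\sigma_x-\sigma_{x'}\|_1$ and $\|\sqrt{\sigma_x}-\sqrt{\sigma_{x'}}\|_2$ are at most $h=2/(\gamma n)$.

Exchanging a training example with a fresh one shows that the expected population loss of $\sigma_x$ exceeds its expected empirical loss by at most $h$ [14]. By optimality, its empirical loss exceeds that of $\omega$ by at most $\gamma\ln D$. Since $\mathbb E[o\mid M]=\mathrm{tr}(M\omega)$, it follows that

$$\mathbb E\big(\mathrm{tr}(M\sigma_x)-\mathrm{tr}(M\omega)\big)^2\le\gamma\ln D+h\le\alpha^2/4$$

when $n\ge C\ln D$. Lemma 5 with $\tau=\alpha/2$ now gives (2). □

### D. Proof of Corollary 1

We follow an argument of Lo [15]. Purify both honest parties, and let $|\Psi_{x,M}\rangle$ be their final joint state.

A server can run its strategies for any two databases $x,x'$ in superposition, controlled by a qubit that it keeps. Perfect blindness therefore makes

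$$\mathrm{tr}_{\rm client}\,|\Psi_{x,M}\rangle\langle\Psi_{x',M}|$$

independent of $M$. Let $|s\rangle$ range over a basis of the server's space. Then the vectors $(\langle s|\otimes I)|\Psi_{x,M}\rangle$, indexed by $(x,s)$, have a Gram matrix that is independent of $M$.

Fix an effect $M_0$. For each $M$, there is consequently an isometry on the client's side that maps $|\Psi_{x,M_0}\rangle$ to $|\Psi_{x,M}\rangle$ for all $x$ simultaneously. The final state of the purified client with input $M_0$ is private. Applying the isometry for $M$ and reading the output turns this state into an $\alpha$-accurate encoding, to which Theorem 2 applies. □

## VII. Discussions and Conclusion

The $q$ qubits of a quantum hypothesis cost $O(q)$ examples without privacy. With $\varepsilon=1$ and $\delta\le2^{-q/2}$, they cost at least $2^{q/4}$ examples, up to a factor $O(\sqrt q)$. So there is no general quantum counterpart of private learning by the exponential mechanism. The same class also exhibits an exponential gap between online and approximately private learning of real-valued functions, for classical and quantum hypotheses alike.

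### A. Scope of the Results

The lower bound for learning protects both the measurement and its outcome. It does not cover public measurements, or labels that are expectation values of infinite precision. All privacy and blindness requirements are information-theoretic. We have not optimised the dependence on $\alpha$, and our bounds leave logarithmic gaps.

### B. Related Work

The closest work is [9], which extends to quantum states the connection between pure privacy and one-way communication found by Feldman and Xiao [16]. For classical hypotheses and $\delta=0$, communication lower bounds such as [17] yield exponential sample complexity through this connection. That route does not cover approximate privacy in general. For quantum hypotheses it cannot exceed $O(\log D)$, even when $\delta=0$. Golowich [18] obtained private learners for real-valued classes under a growth condition on the sequential fat-shattering dimension.

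Aaronson and Rothblum [19] protect copies of an unknown state, which is a different model from ours. Information-theoretic consequences of quantum privacy are developed in [20], [21], and learning through locally private channels is studied in [22]. The privacy supplied by quantum encodings themselves is examined in [23], [24]. The noiseless mechanism of Lemma 5 is in the same spirit, and Theorem 2 bounds what any such encoding can achieve for our task.

Several ingredients of the proof are borrowed. Level-$k$ inequalities are standard in Boolean analysis [25], and were used for classical one-way communication in [17]. The matrix-valued hypercontractive inequality of [26] applies to all short quantum messages, so it cannot exclude amplitude encoding. The harmonic analysis of random subspaces follows Klartag and Regev [27]. Priors such as (5) are familiar from fingerprinting arguments; see [28] and its references. Accumulating $\delta$ record by record resembles the max-information argument of [29], and the decomposition in Lemma 1 is related to the smoothing of Datta and Renner [30]. To our knowledge, Lemma 1, Theorem 3 and the lower bounds derived from them are new.

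### C. Topics for Future Research

For $\delta=0$, we do not know whether the exponent $1/4$ is optimal for quantum hypotheses. A second question concerns the reach of Theorem 3, which controls decoders through their low-degree components. It would be interesting to know whether every measurement of a purely private quantum output on $n$ independent records can be predicted from a single classical message of $\mathrm{poly}(n)$ bits, given shared randomness.

## References

[1] S. Lloyd, M. Mohseni, and P. Rebentrost, "Quantum algorithms for supervised and unsupervised machine learning," arXiv:1307.0411, 2013.

[2] S. Aaronson, "The learnability of quantum states," *Proc. R. Soc. A*, vol. 463, 2007.

[3] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online learning of quantum states," in *NeurIPS*, 2018.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

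[5] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[6] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, 2011.

[7] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," in *FOCS*, 2020.

[8] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, "Sample-efficient proper PAC learning with approximate differential privacy," in *STOC*, 2021.

[9] S. Arunachalam, Y. Quek, and J. Smolin, "Private learning implies quantum stability," in *NeurIPS*, 2021.

[10] L. Zhou and M. Ying, "Differential privacy in quantum computation," in *CSF*, 2017.

[11] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[12] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, "Differentially private release and learning of threshold functions," in *FOCS*, 2015.

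[13] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[15] H.-K. Lo, "Insecurity of quantum secure computations," *Phys. Rev. A*, vol. 56, 1997.

[16] V. Feldman and D. Xiao, "Sample complexity bounds on differentially private learning via communication complexity," *SIAM J. Comput.*, vol. 44, 2015.

[17] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," in *STOC*, 2007.

[18] N. Golowich, "Differentially private nonparametric regression under a growth condition," in *COLT*, 2021.

[19] S. Aaronson and G. N. Rothblum, "Gentle measurement of quantum states and differential privacy," in *STOC*, 2019.

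[20] C. Hirche, C. Rouzé, and D. Stilck França, "Quantum differential privacy: An information theory perspective," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[21] A. Dasgupta, N. A. Warsi, and M. Hayashi, "Privacy implies stability: Information-theoretic generalization bounds for quantum learning," arXiv:2602.01177, 2026.

[22] S. Bhalerao, T. Nuradha, and F. Leditzky, "High quantum local differential privacy breaks entanglement," arXiv:2609.13418, 2026.

[23] A. Angrisani, M. Doosti, and E. Kashefi, "Differential privacy amplification in quantum and quantum-inspired algorithms," arXiv:2203.03604, 2022.

[24] A. Mukherjee, H. J. Asghar, and G. K. Brennen, "Answering counting queries with differential privacy on a quantum computer," arXiv:2604.10881, 2026.

[25] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[26] A. Ben-Aroya, O. Regev, and R. de Wolf, "A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs," in *FOCS*, 2008.

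[27] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *STOC*, 2011.

[28] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," arXiv:2412.14396, 2024.

[29] R. Rogers, A. Roth, A. Smith, and O. Thakkar, "Max-information, differential privacy, and post-selection hypothesis testing," in *FOCS*, 2016.

[30] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inf. Theory*, vol. 55, 2009.
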